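# Minimax-Optimal Online Tracking of Shapley Information Value for Wireless Physical AI Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station (BS) that schedules physical artificial intelligence (AI) agents by information value (IV) must track the Shapley value of a changing game while observing one coalition per slot. The existing guarantee for this problem controls the distance to a biased regression target, and its time constant is of order $2^N/\epsilon$ for $N$ agents and exploration rate $\epsilon$. In this paper, an estimator based on replaying coalitions after random delays is proposed. It uses $O(N)$ amortized operations per slot, tracks the true Shapley value under any scheduler, and has time constant $N/\epsilon$. Its finite-time error is bounded for arbitrary concave moduli of drift. A matching lower bound is proved for all adaptive policies over horizons up to exponential in $N$, which determines the minimax error up to absolute constants. For noiseless utilities that change at speed $\delta$, the optimal squared error is linear in $\delta$, whereas estimators that sample coalitions independently cannot improve on the exponent $2/3$. For diffusive drift, the optimal error contains a squared logarithm that cannot be removed.

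## I. Introduction

Future cellular networks are expected to serve groups of robots and vehicles whose sensor data is fused at an edge server. When the uplink cannot carry every observation, the scheduler needs to know how much each agent adds to the others. Singh, Saad, and Adjakplé [1] measure this *global IV* by the Shapley value [2] and estimate it by online stochastic gradient descent (SGD). For a constant learning rate $\alpha$, their Theorem 1 gives

$$
\mathbb E\|\psi_T-\psi^*\|^2\le(1-\mu\alpha)^T\|\psi_0-\psi^*\|^2+\frac{2\alpha\sigma_g^2}{\mu}. \tag{1}
$$

Here, $\psi^*$ solves a weighted regression over the scheduled coalitions, $\mu$ is a lower bound on the eigenvalues of its design matrix, and $\sigma_g^2$ bounds the second moment of the gradient noise. Their Corollary 1 allows $\psi^*$ to move by $\delta$ per slot and, after tuning, gives a squared error proportional to $\delta^{2/3}$.

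This guarantee leaves three issues open. First, $\psi^*$ is not the Shapley value, and the gap between them is not bounded. Second, the value of $\mu$ guaranteed by [1, Prop. 1], together with the permitted learning rates, satisfies $\mu\alpha\le\epsilon/[2(2^N-2)]$. Hence, (1) needs exponentially many slots to contract. Third, there is no lower bound, so the accuracy that a BS could achieve is unknown.

### A. Related Works

For a fixed game, the regression approach of KernelSHAP [3] has been given finite-sample guarantees in [4], [5]. For bounded games, the works in [5]–[7] reach squared error $O(N/K)$ from $K$ evaluations, up to confidence factors, and [7] does so in linear space. We use their distribution of coalition sizes. We also subtract an additive surrogate before sampling, as in [8]. Our bound for a fixed game has this known order, which we do not claim as new.

For changing games, iSAGE [9] smooths independent samples over time, with guarantees for static environments. The work in [10] updates Shapley values by exploiting locality. General tracking bounds for stochastic approximation appear in [11], [12], where the sampling error is treated as fresh noise at every step.

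Reusing samples to measure change goes back to rotating panel surveys [13]. The closest algorithmic work is DeltaShift [14], which tracks a matrix trace with squared error linear in the one-step change. It was refined through binary trees in [15] and generalized in [16]. These methods query consecutive objects in batches, and their guarantees depend on one-step changes. Our telescoping sum and allocation of probes follow multilevel Monte Carlo [17], [18]. To our knowledge, no prior work determines the optimal error for tracking a Shapley vector from at most one noisy scalar per slot.

### B. Contributions

The main contribution of this paper is to replace (1), and its time-varying extension, by an order-optimal bound on the distance to the true global IV. Let $\tau=N/\epsilon$. Let $d(x)$ and $h(x)$ bound the change over $x$ slots of the Shapley value and of the non-additive part of the game. Let $B$ bound the size of that part, and let $\sigma$ be the noise level. We show that the minimax squared error around slot $T$ has order

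$$
\frac{\tau(B^2+\sigma^2)}{T}+\mathcal E^2,\qquad
\mathcal E:=\inf_{\ell\ge\tau}\left\{d(\ell)+\sqrt\tau\int_\ell^\infty\frac{h(x)+\sigma}{x^{3/2}}\,dx\right\}. \tag{2}
$$

In particular:

- We attain (2) for every $N\ge2$ and $T\ge32\tau$, with $O(N)$ amortized work per slot. No eigenvalue condition or initial estimate is needed.
- We prove a matching lower bound for $64N\le\epsilon T\le2^{N/5}$. It covers adaptive probing, unlimited computation, and noncausal estimation.
- We prove that repeating coalitions is necessary. Thus, no windowing or reweighting of independent samples attains (2) in general.

Section II sets up the model, and Section III presents the estimator and its guarantees. Section IV evaluates (2) for several kinds of drift, and Section V concludes. All proofs are in the appendices.

## II. System Model

### A. Communication Model

A BS serves a set $\mathcal N$ of $N\ge2$ agents in slots $t=1,2,\dots$. A *game* is a function $f:2^{\mathcal N}\to\mathbb R$ with $f(\emptyset)=0$. If coalition $S$ transmits in slot $t$, the BS observes the centered utility

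$$
\bar U_t(S)=V_t(S)+\xi_t(S),
$$

where $V_t$ is the underlying game and $\xi_t$ is a noise game. Both may be random, and we call $(V_t,\xi_t)_{t\ge1}$ the *environment*.

The estimator chooses the coalition in at most a fraction $\epsilon\in(0,1]$ of the slots, called *probes*. An arbitrary scheduler controls the other slots. As in the exploration step of [1], a probe can realize any proper coalition. We also allow it to realize $\mathcal N$. This is unavoidable, since the games $0$ and $\mathbb 1\{S=\mathcal N\}$ have different Shapley values and agree elsewhere.

### B. Global IV Metric

The Shapley value of a game $f$ is

$$
\Phi(f)_n=\sum_{S\subseteq\mathcal N\setminus\{n\}}\frac{f(S\cup\{n\})-f(S)}{N\binom{N-1}{|S|}},
$$

and the global IV is $\Phi_t=\Phi(V_t)$. Let $k(S)\in\{0,1\}^N$ be the membership vector of $S$. We write $k^\top x$ for the additive game $S\mapsto k(S)^\top x$, whose Shapley value is $x$. The *interaction part* $H_t=V_t-k^\top\Phi_t$ describes redundancy and complementarity among the agents.

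Let $P=I-\mathbf 1\mathbf 1^\top/N$. We use the Hilbert norm

$$
\|x\|_*^2=\|Px\|^2+(\mathbf 1^\top x)^2 .
$$

It satisfies $\|x\|\le\|x\|_*\le\sqrt N\|x\|$, and it also controls the error in the total utility. For $1\le s=|S|<N$, define

$$
w_s=\sqrt{\frac{N}{(N-1)s(N-s)}},\qquad z(S)=\sqrt{\frac{N(N-1)}{s(N-s)}}\;Pk(S).
$$

Set $w_N=1$, $z(\mathcal N)=\mathbf 1/N$, and $Z=\sum_{s=1}^Nw_s$. The probing distribution on nonempty coalitions is $q(S)=w_{|S|}/\big(Z\binom N{|S|}\big)$.

For a random vector $x$, put $[\![x]\!]=(\mathbb E\|x\|_*^2)^{1/2}$. For a random game $f$, let $[\![f]\!]$ be the larger of the two values of $(\mathbb Ef(S)^2)^{1/2}$ obtained by drawing $S$, independently of $f$, from $q$ or uniformly from $2^{\mathcal N}$. The identity below is the representation used in [5]–[7], written in our notation.

**Lemma 1.** *We have $Z\le6$ and $\|z(S)\|_*^2\le N$. Moreover,*

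$$
\Phi(f)=Z\,\mathbb E_{S\sim q}[z(S)f(S)],\qquad [\![\Phi(f)]\!]\le6[\![f]\!],\qquad[\![k^\top x]\!]\le[\![x]\!].
$$

*Proof.* See Appendix A. ∎

## III. Online Global IV Estimation via Coalition Replay

### A. Proposed Estimator

When a coalition is probed twice, most of its interaction term cancels in the difference. Our estimator starts from a long-term average and brings it up to date using such differences at all dyadic lags. A pilot estimate removes the additive part, which may be large or move quickly.

Time is divided into *rounds* of $\Delta=2\lceil1/\epsilon\rceil$ slots, so that $2/\epsilon\le\Delta\le4/\epsilon$. Round $u$ has a pilot probe in slot $(u-\frac12)\Delta$ and a replay probe in slot $u\Delta$.

*Pilot probes.* We use a randomized orthogonal design [19]. Let $M\le2N$ be the least power of two exceeding $N$. Form $A\in\{\pm1\}^{M\times N}$ from $N$ nonconstant columns of the Sylvester–Hadamard matrix, each multiplied by an independent uniform sign. The pilot probes cycle through $Q_0=\mathcal N$ and $Q_m=\{n:A_{mn}=1\}$, $1\le m\le M$. For the observations $y_0,\dots,y_M$ of one cycle, let

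$$
L(y)=\frac2M PA^\top(y_1,\dots,y_M)^\top+\frac{y_0}{N}\mathbf 1 .
$$

The pilot estimate $c_u$ is $L(y)$ for the last cycle completed by round $u$, with $c_u=0$ for $u\le M$.

*Replay probes.* Fix a base level $i_0\in\mathbb N\cup\{\infty\}$ with $2^{i_0}\ge N$. Fix also a probability vector $(p_j)_{j\ge0}$ that is positive for $j\ge i_0$. Independently for all integers $u$, draw a coalition $R_u\sim q$ and an independent delay $D_u$ with

$$
\Pr(D_u=0)=\tfrac12,\qquad \Pr(D_u=2^j)=p_j/2 .
$$

The BS probes $S_u=R_{u-D_u}$ and forms

$$
g_u=Z\,z(S_u)\big(\bar U_{u\Delta}(S_u)-k(S_u)^\top c_u\big). \tag{3}
$$

*Readout.* At slot $t\ge32\tau$, let $r=\lfloor t/\Delta\rfloor$, $J=\lfloor\log_2(r/4)\rfloor$, and $i=\min\{i_0,J\}$. Put $r_j=2^j\lfloor r/2^j\rfloor$, so that $I_j=(r_j-2^j,r_j]$ is the last complete dyadic block of $2^j$ rounds. Define

$$
\beta_j(u)=2^{-j-1}\,\mathbb 1\{r_{j+1}-2^j<u\le r_{j+1}\}+2^{-j}\,\mathbb 1\{r_{j+1}<u\le r_j\}.
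$$

The estimate is

$$
\psi_t=2^{-i}\sum_{u\in I_i}c_u+\Gamma_0+\Gamma_1, \tag{4}
$$

where

$$
\Gamma_0=2^{1-J}\sum_{u\in I_J}\mathbb 1\{D_u=0\}\,g_u,
$$

$$
\Gamma_1=\sum_{j=i}^{J-1}\frac4{p_j}\sum_u\beta_j(u)\,\mathbb 1\{D_u=2^j,\ D_{u-2^j}=0\}\,(g_u-g_{u-2^j}).
$$

> **Algorithm 1: Online Shapley Value Tracking by Coalition Replay**
>
> **Input:** probing rate $\epsilon$, base level $i_0$, delay probabilities $(p_j)$.
>
> For each round $u=1,2,\dots$:
> 1. **Pilot:** probe the next $Q_m$, and refresh $c_u$ if a cycle ends.
> 2. **Replay:** probe $R_{u-D_u}$ and compute (3).
> 3. **Update:** update the block sums in (4) and report $\psi_t$.
> 4. **Schedule:** leave the other slots to the scheduler.

Each round costs $O(N)$ operations and completes at most one pair in $\Gamma_1$. The map $L$ costs $O(N^2)$ once every $M+1$ rounds. The level-$j$ block sums, and the partial sum of $\Gamma_1$ over levels at least $j$, are refreshed once every $2^j$ rounds. With a log of past probes, the amortized cost is therefore $O(N)$ per round.

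The log can be dropped if the BS can reread its random sequence $(D_u,R_u)$. When $D_v=0$, it checks each $D_{v+2^j}$ and credits $-g_v$ to the appropriate future block. A run of $T$ slots then stores $O(N\log T)$ numbers and uses $O(N+\log T)$ amortized operations per round.

### B. Convergence and Approximation Guarantees

Let $B,\sigma\ge0$, and let $d,h:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $h\le2B$. We call an environment *admissible* if it satisfies the following assumptions.

**Assumption 1.** *The environment is independent of the random draws of the BS.*

**Assumption 2.** *For all $t$, $[\![\xi_t]\!]\le\sigma$. For $s\ne t$, $\mathbb E\langle\Phi(\xi_s),\Phi(\xi_t)\rangle_*=0$.*

**Assumption 3.** *For all $s$ and $t$,*

$$
[\![H_t]\!]\le B,\qquad[\![H_t-H_s]\!]\le h(|t-s|),\qquad[\![\Phi_t-\Phi_s]\!]\le d(|t-s|).
$$

Assumption 1 says that probing does not alter the scene. Assumption 2 holds for martingale-difference noise with variance at most $\sigma^2$ per coalition. In Assumption 3, the choice $h\equiv2B$ lets the interactions change arbitrarily, so the condition $h\le2B$ loses nothing. The size of $\Phi_t$ is not restricted. Throughout, $C$ and $c$ denote positive absolute constants, and $\ell_j=2^j\Delta$.

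**Theorem 1.** *For every admissible environment, every scheduler, and every $t\ge32\tau$, Algorithm 1 satisfies*

$$
\mathbb E\|\psi_t-\Phi_t\|_*^2\le C\Bigg[\frac{\tau(B^2+\sigma^2)}t+d(\ell_i)^2+\frac{\tau\sigma^2}{\ell_i}+\tau\sum_{j=i}^{J-1}\frac{\big(h(\ell_j)+\sigma+d(\ell_i)\big)^2}{p_j\ell_j}\Bigg]. \tag{5}
$$

*There is a choice of $i_0$ and $(p_j)$, depending only on $N,\epsilon,d,h,\sigma$, such that for all $t\ge32\tau$,*

$$
\mathbb E\|\psi_t-\Phi_t\|_*^2\le C\left[\frac{\tau(B^2+\sigma^2)}t+\mathcal E^2\right]. \tag{6}
$$

*If $d\equiv0$, one may take $i_0=\infty$, and then $\psi_t\to\Phi_1$ almost surely.*

*Proof.* See Appendix B. ∎

Like (1), the bound (6) has a transient term and a steady-state term. The base level plays the role of the learning rate. However, (6) bounds the total error, including the sampling bias that (1) leaves out, and the time constant is $N/\epsilon$ in place of $2^N/\epsilon$.

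To state the converse, define a *policy* as any rule that chooses probing slots and coalitions adaptively and makes at most $\epsilon T$ probes in expectation by slot $T$. Its estimates may use all data up to slot $T$. We fix the scheduler that serves $\mathcal N$ in the remaining slots. For $\epsilon=1$, this covers every way of scheduling one coalition per slot.

**Theorem 2.** *Suppose that $64N\le\epsilon T\le2^{N/5}$, and let $W=\lfloor T/2\rfloor$. For every $(d,h,B,\sigma)$ and every policy, some admissible environment satisfies*

$$
\frac1W\sum_{t=T-W+1}^{T}\mathbb E\|\psi_t-\Phi_t\|^2\ge c\left[\frac{\tau(B^2+\sigma^2)}T+\mathcal E^2\right]. \tag{7}
$$

*Proof.* See Appendix C. ∎

Theorems 1 and 2 match in all parameters at once. The integral in $\mathcal E$ arises because all time scales compete for one probing budget. The next result identifies the feature of Algorithm 1 that independent sampling lacks. Let $\mathcal M=\{S:N/4\le|S|\le3N/4\}$.

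**Proposition 1.** *In the setting of Theorem 2, let $d=h$. Suppose that, in every admissible environment, with probability at least $1/2$ the policy probes no coalition of $\mathcal M$ twice. Then the left side of (7) is, in some admissible environment, at least*

$$
c\,\inf_{\ell\ge\tau}\left\{d(\ell)^2+B^2\tau/\ell\right\}.
$$

*Proof.* See Appendix D. ∎

Every layer of $\mathcal M$ has at least $2^{N/2}$ coalitions. Hence, among $\epsilon T$ independent draws from a distribution that depends only on coalition size, a repeat in $\mathcal M$ has probability at most $(\epsilon T)^22^{-N/2}\le2^{-N/10}<1/2$. The same bound holds when each slot is a probe independently with probability $\epsilon$. Proposition 1 thus applies to the exploration rule of [1] and to independent sampling from the distributions of [3]–[7], however the observations are processed.

## IV. Results and Analysis

**Drift of the whole game.** Let $\sigma=0$ and $d(x)=h(x)=B\min\{1,(x/T_c)^\gamma\}$, where $0<\gamma\le1$ and $T_c\ge2\tau$ is the coherence time of the scene. Put $\varrho=N/(\epsilon T_c)$.

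Whenever $d=h$ and $\sigma=0$, the quantity $\mathcal E$ is within a factor of two of $\sqrt\tau\int_\tau^\infty h(x)x^{-3/2}dx$. Indeed, this expression is at least $2h(\tau)$, and its part over $[\tau,\ell]$ is at most $2h(\ell)$. Evaluating it, and the infimum in Proposition 1, gives Table I.

**Table I.** Order of the squared error for $T\ge T_c$ in the range of Theorem 2. Constants depend only on $\gamma$.

| Drift | Minimax error, attained by Algorithm 1 | Lower bound without repeats |
|---|---|---|
| $\gamma=1$ (bounded speed) | $B^2\varrho$ | $B^2\varrho^{2/3}$ |
| $1/2<\gamma<1$ | $B^2\varrho$ | $B^2\varrho^{2\gamma/(2\gamma+1)}$ |
| $\gamma=1/2$ (diffusive) | $B^2\varrho\log^2(1/\varrho)$ | $B^2\varrho^{1/2}$ |
| $\gamma<1/2$ | $B^2\varrho^{2\gamma}$ | $B^2\varrho^{2\gamma/(2\gamma+1)}$ |

Replay improves the exponent in every row. For $\gamma>1/2$, the tracking error has the same order as the error for a fixed game observed over one coherence time. The exponent at $\gamma=1$ is the one found for traces in [14]. At $\gamma=1/2$, a bound linear in the one-step change would decay as $T_c^{-1/2}$, whereas the optimal error decays as $T_c^{-1}\log^2T_c$.

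In this setting, tuning can be avoided at a small cost. By (5), the choice $i_0=\lceil\log_2N\rceil$ and $p_j=1/[(j-i_0+1)(j-i_0+2)]$ for $j\ge i_0$ attains (6) within a factor $O(\log^2(t/\tau))$, simultaneously for all $d=h$.

**Bounded utilities.** Suppose that $\sigma=0$, $|V_t(S)|\le1$, and $|V_{t+1}(S)-V_t(S)|\le\delta$ for all $S$. By Lemma 1, we may take $B=7$ and $d(x)=h(x)=7\min\{\delta x,2\}$. Then (6) gives

$$
\mathbb E\|\psi_t-\Phi_t\|^2\le C\,\frac N\epsilon\left(\frac1t+\delta\right).
$$

**Drift of the target only.** The counterpart of [1, Cor. 1] assumes a speed limit only on the target, so that $d(x)=\delta x$ and $h\equiv2B$. In this case,

$$
\mathcal E^2\asymp\left(\frac{N\delta}{\epsilon}\right)^2+\left(\frac{N\delta(B^2+\sigma^2)}{\epsilon}\right)^{2/3}.
$$

The exponent $2/3$ is therefore optimal when the interactions can change arbitrarily, and the optimal dependence on $N$ is polynomial.

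## V. Conclusion

We have determined, up to absolute constants, the minimax error for tracking the Shapley-based global IV, and we have attained it with $O(N)$ amortized work per slot. Compared with the SGD guarantee, the result removes the sampling bias, the eigenvalue condition, and the exponential time constant. It also shows that replaying coalitions is necessary to benefit from slowly changing interactions. The upper bound requires a scene that does not react to the probes, and its constants have not been optimized. The lower bound uses Gaussian environments and covers $64N\le\epsilon T\le2^{N/5}$. We make no optimality claim outside that range.

## Appendix A: Proof of Lemma 1

By convexity, $\sum_{s=1}^{N-1}(s(N-s))^{-1/2}\le\int_0^N(x(N-x))^{-1/2}dx=\pi$. Hence, $Z\le1+\sqrt2\pi<6$. For $1\le s=|S|<N$, we have $\|Pk(S)\|^2=s(N-s)/N$, so $\|z(S)\|_*^2=N-1$. Also, $\|z(\mathcal N)\|_*=1$.

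The coefficient of $f(S)$ in $\Phi(f)_n$ is $1/\big(s\binom Ns\big)$ if $n\in S$, and $-1/\big((N-s)\binom Ns\big)$ otherwise. In both cases it equals $w_sz(S)_n/\binom Ns$. This proves the identity.

Let $\mathbb E_s$ denote the average over coalitions of size $s$. By symmetry and a comparison of traces,

$$
\mathbb E_s[zz^\top]=P,\qquad1\le s<N. \tag{8}
$$

Since $\langle x,z(\mathcal N)\rangle_*=\mathbf 1^\top x$, it follows that $\mathbb E_q\langle x,z\rangle_*^2\le\|x\|_*^2$. The Cauchy–Schwarz inequality then gives $\|\Phi(f)\|_*\le Z(\mathbb E_qf^2)^{1/2}$. Finally, for every $s$,

$$
\mathbb E_s(k^\top x)^2=\frac{s(N-s)}{N(N-1)}\|Px\|^2+\frac{s^2}{N^2}(\mathbf 1^\top x)^2\le\|x\|_*^2 .
$$

Both distributions that define $[\![\cdot]\!]$ are mixtures of these layers. ∎

## Appendix B: Proof of Theorem 1

We repeatedly use that a nonnegative concave function satisfies $f(ax)\le af(x)$ for $a\ge1$.

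Since $t\ge32\tau$, we have $r\ge8N$ and $2^J>r/8$. Thus, $2^i\ge N$ and $\ell_J\ge t/16$. Every round appearing in (4) exceeds $r-2^{J+1}\ge r/2>M$, so a pilot cycle has been completed by then. Also, $N2^{-j}\le4\tau/\ell_j$ for all $j$.

**Step 1: The pilot.** We have $A^\top A=MI$ and $A^\top\mathbf 1=0$. Hence, $L$ returns $x$ when $y_m=k(Q_m)^\top x$ for all $m$, and

$$
\|L(y)\|_*^2\le y_0^2+\frac4M\sum_{m=1}^My_m^2 .
$$

Each $Q_m$ with $m\ge1$ is uniform on $2^{\mathcal N}$, and $q(\mathcal N)\ge1/6$. Therefore, for random games $f_0,\dots,f_M$ independent of $A$,

$$
\big[\!\big[L\big((f_m(Q_m))_m\big)\big]\!\big]\le\sqrt{10}\,\max_m[\![f_m]\!]. \tag{9}
$$

Write $\mathcal Lf=L\big((f(Q_m))_m\big)$. The slots $s_m$ used for $c_u$ lie within $5N\Delta\le5\ell_i$ of $u\Delta$. The observed games are $\bar U_{s_m}=k^\top\Phi_{u\Delta}+H_{u\Delta}+f_m$, where

$$
f_m=k^\top(\Phi_{s_m}-\Phi_{u\Delta})+H_{s_m}-H_{u\Delta}+\xi_{s_m}.
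$$

By Lemma 1, $[\![f_m]\!]\le\rho:=\sigma+5d(\ell_i)+5h(\ell_i)$. By (9), $c_u=\Phi_{u\Delta}+\mathcal LH_{u\Delta}+e_u$ with $[\![e_u]\!]\le\sqrt{10}\rho$. The residual game $F_u:=\bar U_{u\Delta}-k^\top c_u$ is thus

$$
F_u=H_{u\Delta}-k^\top\mathcal LH_{u\Delta}+\xi_{u\Delta}-k^\top e_u .
$$

The same linear map $\mathcal L$ is used in every round. Since $1+\sqrt{10}<5$, Lemma 1 and (9) give

$$
[\![F_u]\!]\le5(B+\rho),\qquad[\![F_u-F_{u-2^j}]\!]\le5\big(h(\ell_j)+2\rho\big). \tag{10}
$$

**Step 2: The conditional mean.** Let $\mathcal G$ be generated by the environment and $A$. It determines all $c_u$ and $F_u$, and it is independent of $(D_u,R_u)_u$. Put

$$
X_u=\Phi(F_u)=\Phi_{u\Delta}+\Phi(\xi_{u\Delta})-c_u,
$$

and let $\bar X_j$ be the average of $X_u$ over $I_j$. Then

$$
\sum_u\beta_j(u)(X_u-X_{u-2^j})=\bar X_j-\bar X_{j+1}. \tag{11}
$$

To see this, note that the first part of $\beta_j$ contributes the average over the second half of $I_{j+1}$ minus $\bar X_{j+1}$. If $r_j=r_{j+1}$, that half is $I_j$. Otherwise, $I_j$ is the next block, and the second part of $\beta_j$ supplies the remaining difference.

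The event $\{D_u=2^j,D_{u-2^j}=0\}$ has probability $p_j/4$. On this event, $S_u=S_{u-2^j}=R_{u-2^j}$, so $\beta_j(u)(g_u-g_{u-2^j})$ equals

$$
Y_{j,u}:=\beta_j(u)\,Z\,z(R_{u-2^j})\,(F_u-F_{u-2^j})(R_{u-2^j}).
$$

By Lemma 1 and (11), $\mathbb E[\Gamma_0\mid\mathcal G]=\bar X_J$ and $\mathbb E[\Gamma_1\mid\mathcal G]=\bar X_i-\bar X_J$. Hence,

$$
\mathbb E[\psi_t\mid\mathcal G]=2^{-i}\sum_{u\in I_i}\big(\Phi_{u\Delta}+\Phi(\xi_{u\Delta})\big).
$$

For $u\in I_i$, we have $0\le t-u\Delta\le2\ell_i$. Assumptions 2 and 3 now give

$$
\big[\!\big[\mathbb E[\psi_t\mid\mathcal G]-\Phi_t\big]\!\big]\le2d(\ell_i)+6\sigma2^{-i/2}. \tag{12}
$$

**Step 3: The conditional variance.** Given $\mathcal G$, the terms of $\Gamma_0$ are independent. By (10), $h\le2B$, and $\ell_J\ge t/16$,

$$
\big[\!\big[\Gamma_0-\mathbb E[\Gamma_0\mid\mathcal G]\big]\!\big]^2\le CN2^{-J}(B+\rho)^2\le C\frac\tau t\big(B^2+\sigma^2+d(\ell_i)^2\big). \tag{13}
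$$

The terms of $\Gamma_1$ are dependent, since one coalition may be replayed at several lags. We use the Efron–Stein inequality [20, Thm. 3.1] in the following form. If $\Gamma$ is a square-integrable function of independent variables, and $\Gamma^{(v)}$ does not depend on the $v$th variable, then

$$
\mathbb E\|\Gamma-\mathbb E\Gamma\|_*^2\le\sum_v\mathbb E\|\Gamma-\Gamma^{(v)}\|_*^2 .
$$

The vector version follows by summing over an orthonormal basis.

Condition on $\mathcal G$, and take $(D_v,R_v)$ as the $v$th variable. Obtain $\Gamma_1^{(v)}$ by deleting the terms with $u=v$ and the terms with $u-2^j=v$. In the first group at most one term is nonzero, so its sum has second moment $4\sum_j\mathbb E\|Y_{j,v}\|_*^2/p_j$. The second group sums to

$$
\mathbb 1\{D_v=0\}\sum_j\chi_jY_{j,v+2^j},\qquad\chi_j=\frac4{p_j}\mathbb 1\{D_{v+2^j}=2^j\}.
$$

The $\chi_j$ are independent of each other and of $(D_v,R_v)$, with mean $2$ and second moment $8/p_j$. The second moment of this group is therefore at most

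$$
\frac12\,\mathbb E\Bigg[\sum_j\frac{8\|Y_{j,v+2^j}\|_*^2}{p_j}+4\Big\|\sum_jY_{j,v+2^j}\Big\|_*^2\Bigg]\le6\sum_j\frac{\mathbb E\|Y_{j,v+2^j}\|_*^2}{p_j},
$$

by Cauchy–Schwarz and $\sum_jp_j\le1$.

Now sum over $v$ and average over $\mathcal G$. Using (10) and $\sum_u\beta_j(u)^2\le\frac54 2^{-j}$, we obtain

$$
\big[\!\big[\Gamma_1-\mathbb E[\Gamma_1\mid\mathcal G]\big]\!\big]^2\le20\sum_{j,u}\frac{[\![Y_{j,u}]\!]^2}{p_j}\le C\tau\sum_{j=i}^{J-1}\frac{(h(\ell_j)+\rho)^2}{p_j\ell_j}. \tag{14}
$$

Since $h(\ell_i)\le h(\ell_j)$ for $j\ge i$, the bounds (12)–(14) prove (5).

**Step 4: Tuning.** Suppose that $d\not\equiv0$, so that $\mathcal E\ge d(\tau)>0$. Choose $\ell\ge\tau$ at which the expression in braces in (2) is at most $2\mathcal E$. Set $i_0=\lceil\log_2(\epsilon\ell)\rceil$, which gives $2^{i_0}\ge N$ and $2\ell\le\ell_{i_0}\le8\ell$. Let $p$ be supported on $j\ge i_0$, with

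$$
p_j\propto a_j:=\big(h(\ell_j)+\sigma+d(\ell)\big)\sqrt{\tau/\ell_j}.
$$

Because $\ell_j^{-1/2}\le2\int_{\ell_j}^{2\ell_j}x^{-3/2}dx$,

$$
\sum_{j\ge i_0}a_j\le2\sqrt\tau\int_\ell^\infty\frac{h(x)+\sigma+d(\ell)}{x^{3/2}}\,dx\le8\mathcal E .
$$

We always have $d(\ell_i)\le8d(\ell)\le16\mathcal E$. If $i=i_0$, then $\tau\sigma^2/\ell_i\le\mathcal E^2$, and the last term of (5) is at most $C(\sum_ja_j)^2$. If $i=J$, that term is absent, and $\tau\sigma^2/\ell_i\le16\tau\sigma^2/t$. This proves (6).

If $d\equiv0$, take $i_0=\infty$. Then $i=J$, and (6) follows in the same way. For each $J$, the block $I_J$ takes at most four values, and each resulting estimate has mean squared error $O(2^{-J})$. The sum of all these squared errors has finite expectation, so the errors tend to zero almost surely. ∎

## Appendix C: Proof of Theorem 2

Put $K=\epsilon T$, and let $K'$ be the number of probes, so that $\mathbb EK'\le K$. The hypothesis forces $N\ge60$ and $\tau\le T/3\le W$. Fix a policy, and let $\mathcal R^2$ be the supremum of the left side of (7) over admissible environments. We may assume that it is finite.

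**Step 1: Preliminaries.** For $2<\ell\le W$, let $(\varphi_a)_{a\in\mathcal A(\ell)}$ consist of the constant $1$ and the functions

$$
\sqrt2\cos(2\pi mt/W),\quad\sqrt2\sin(2\pi mt/W),\qquad1\le m\le W/\ell .
$$

These modes are orthonormal for the average in (7), and $W/\ell\le|\mathcal A(\ell)|\le3W/\ell$. They satisfy

$$
|\varphi_a(t)|\le\sqrt2,\qquad|\varphi_a(t)-\varphi_a(s)|\le9\min\{1,|t-s|/\ell\}. \tag{15}
$$

Let $\mathcal A(\infty)$ contain only the constant mode. Concavity and monotonicity give $d(x)\ge d(\ell)\min\{1,x/\ell\}$.

All environments below are jointly Gaussian and have $V_t(\mathcal N)=0$, so only probes carry information. Given the policy's random seed, each probe is a function of the earlier answers. By induction on the probes, the posterior given a transcript is the Gaussian posterior obtained when the same probes are fixed in advance. This is the standard treatment of adaptive linear information [21].

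For a positive definite matrix $\Omega$ and a diagonal matrix $D\succeq0$, Cauchy–Schwarz applied to $D\Omega^{-1/2}$ and $\Omega^{1/2}$ gives

$$
\operatorname{tr}(D^2\Omega^{-1})\ge(\operatorname{tr}D)^2/\operatorname{tr}\Omega. \tag{16}
$$

**Step 2: Additive environments.** Let $\mathcal A=\mathcal A(\ell)$ and $\nu=(N-1)|\mathcal A|$. For finite $\ell$, we have $\nu/K\ge\tau/(4\ell)$. Let $\theta=(\theta_a)_{a\in\mathcal A}$ be a centered Gaussian vector in $(\mathbf 1^\perp)^{\mathcal A}$ with covariance $(\alpha^2/\nu)I$, and put

$$
x_t=\sum_a\varphi_a(t)\theta_a . \tag{17}
$$

Take $V_t=k^\top x_t$, with independent centered Gaussian noise of variance $\sigma^2$. Then $\Phi_t=x_t$ and $H_t=0$. By (15), this environment is admissible for $\alpha=d(\ell)/9$, and for every $\alpha$ if $\ell=\infty$.

The posterior mean minimizes the squared error. By orthonormality, $\mathcal R^2\ge\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid\text{data})$. Each probe observes a linear functional of $\theta$ with squared norm at most $(N/4)\cdot2|\mathcal A|\le\nu$. For $\alpha,\sigma>0$, the posterior precision thus has trace at most $\nu^2/\alpha^2+K'\nu/\sigma^2$. By (16) and Jensen's inequality,

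$$
\mathcal R^2\ge\left(\frac1{\alpha^2}+\frac K{\nu\sigma^2}\right)^{-1}\ge\frac12\min\left\{\alpha^2,\frac{\sigma^2\nu}K\right\}. \tag{18}
$$

The final bound is trivial if $\alpha\sigma=0$.

For any $\sigma\ge0$, conditioning changes the covariance by a matrix of rank at most $K'$. Hence, we also have $\mathcal R^2\ge\alpha^2(1-K/\nu)$. Apply this with $\ell=\tau/8$, for which $\nu\ge2K$. Then apply (18) with $\ell=\infty$ and $\alpha=\sigma$, and with $\ell\in[\tau,W]$. We obtain

$$
\mathcal R\ge c\,d(\tau),\qquad\mathcal R\ge c\,\sigma\sqrt{\tau/T},\qquad\mathcal R\ge c\min\{d(\ell),\sigma\sqrt{\tau/\ell}\}. \tag{19}
$$

**Step 3: Environments with interactions.** Let $\mathcal A=\mathcal A(\ell)$ with $\ell\in[\tau,W]\cup\{\infty\}$, so that $N|\mathcal A|\le1.5K$. Given weights $b_a\ge0$ with $b=\sum_ab_a>0$, put

$$
\lambda_a=N+Kb_a/b,\qquad\Lambda=b\sqrt{N/K}=b\sqrt{\tau/T}.
$$

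Draw centered Gaussian vectors $\theta_a$ with covariance $P/\lambda_a$ and standard Gaussian variables $\eta_a(S)$, all independent. Set $\xi_t=0$ and

$$
V_t=\sum_ab_a\varphi_a(t)G_a,\qquad G_a(S)=\mathbb 1\{S\in\mathcal M\}\big(z(S)^\top\theta_a+\eta_a(S)\big).
$$

Let $\bar w=\sum_{N/4\le s\le3N/4}w_s$. Since $w_s\ge2/N$, we have $1/2\le\bar w\le6$. By Lemma 1 and (8),

$$
\Phi(G_a)=\bar w\theta_a+\zeta_a,\qquad\zeta_a:=\Phi(\mathbb 1_{\mathcal M}\,\eta_a)\in\mathbf 1^\perp .
$$

For $N/4\le s\le N/2$, concavity of $s\log(N/s)$ gives $\binom Ns\ge(N/s)^s\ge2^{N/2}$. By symmetry, every layer of $\mathcal M$ has at least $2^{N/2}$ members. Since $K2^{-N/2}\le2^{-3N/10}\le2^{-18}$,

$$
\mathbb E\|\zeta_a\|^2=\sum_{N/4\le s\le3N/4}\frac{w_s^2(N-1)}{\binom Ns}\le2^{-18}\,\bar w^2\,\frac NK . \tag{20}
$$

*Size and drift.* The games $G_a$ are independent and centered, with $\mathbb EG_a(S)^2\le2$. Lemma 1 gives $[\![f-k^\top\Phi(f)]\!]\le7[\![f]\!]$. Therefore,

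$$
[\![H_t]\!]^2\le C\sum_ab_a^2,\qquad[\![H_t-H_s]\!]^2\le C\sum_ab_a^2\big(\varphi_a(t)-\varphi_a(s)\big)^2. \tag{21}
$$

Both $\sum_ab_a^2N/\lambda_a$ and $\sum_ab_a^2N/K$ are at most $\Lambda^2$. With (15) and (20), this gives

$$
[\![\Phi_t-\Phi_s]\!]\le C\Lambda\min\{1,|t-s|/\ell\}. \tag{22}
$$

*Estimation error.* Fix a transcript, and suppose that $S\in\mathcal M$ was probed $K_S$ times. These probes reveal exactly an orthogonal projection $\Pi_S$, of rank at most $K_S$, of the vector $(z(S)^\top\theta_a+\eta_a(S))_a$. The vectors $(\eta_a(S))_a$ are independent standard Gaussians for distinct $S$. Hence, the posterior precision of $\theta$ on $(\mathbf 1^\perp)^{\mathcal A}$ is

$$
\Omega=\operatorname{diag}(\lambda_a)\otimes I_{N-1}+\sum_{S\in\mathcal M}\Pi_S\otimes z(S)z(S)^\top .
$$

Its trace is at most $(N-1)(2.5K+K')$, however the repeats were timed. Apply (16) with $D=\operatorname{diag}(b_a)\otimes I_{N-1}$, followed by Jensen's inequality:

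$$
\mathbb E\sum_ab_a^2\operatorname{tr}\operatorname{Cov}(\theta_a\mid\text{data})\ge\frac{(N-1)b^2}{3.5K}\ge\frac{\Lambda^2}4 .
$$

By orthonormality, every estimate of $\bar w\sum_ab_a\varphi_a(t)\theta_a$ has root-mean-square error at least $\bar w\Lambda/2$ over the last $W$ slots. By (20), the rest of $\Phi_t$ has root-mean-square size at most $2^{-9}\bar w\Lambda$. The root-mean-square error for $\Phi_t$ is thus at least $\Lambda/5$. If the environment is multiplied by $\kappa>0$, the same argument gives $\kappa\Lambda/5$.

**Step 4: Choosing the weights.** First, if $B>0$, take $\ell=\infty$ and $b=B$. The game is constant in time, and by (21) it is admissible after multiplication by a small absolute constant. Hence,

$$
\mathcal R\ge cB\sqrt{\tau/T}. \tag{23}
$$

Next, let $\ell\in[\tau,W]$ and $h\not\equiv0$. Consider the scales $y_j=2^j\ell\le W$, $j\ge0$. Let $\hat h$ interpolate linearly between $(0,0)$ and the points $(y_j,h(y_j))$, and let it be constant after the last point. Then $\hat h$ is concave and nondecreasing, $\hat h\le h$, and $h\le2\hat h$ on $[\ell,W]$. Decomposing $\hat h$ by its drops in slope gives

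$$
\hat h(x)=\sum_j\omega_j\min\{1,x/y_j\},\qquad\omega_j\ge0,\qquad\sum_j\omega_j\le2B .
$$

Set

$$
b_a=\sum_j\omega_j|\mathcal A(y_j)|^{-1/2}\,\mathbb 1\{a\in\mathcal A(y_j)\}.
$$

The triangle inequality in $\mathbb R^{\mathcal A}$, together with (15) and (21), gives $[\![H_t]\!]\le CB$ and $[\![H_t-H_s]\!]\le Ch(|t-s|)$. Moreover, $\int_0^\infty\min\{1,x/y\}x^{-3/2}dx=4y^{-1/2}$, so

$$
\Lambda\ge\sqrt{\frac{\tau W}T}\sum_j\frac{\omega_j}{\sqrt{y_j}}\ge\frac{\sqrt\tau}{14}\int_\ell^W\frac{h(x)}{x^{3/2}}\,dx .
$$

By (22), multiplying the environment by $c\min\{1,d(\ell)/\Lambda\}$ makes it admissible. Step 3 then yields

$$
\mathcal R\ge c\min\left\{d(\ell),\ \sqrt\tau\int_\ell^W\frac{h(x)}{x^{3/2}}\,dx\right\}. \tag{24}
$$

This also holds trivially when $h\equiv0$ or $d\equiv0$.

**Step 5: Combining the bounds.** By (19) and (23), $\mathcal R\ge c(B+\sigma)\sqrt{\tau/T}$, which gives the first term in (7). Let

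$$
\Psi(\ell)=\sqrt\tau\int_\ell^\infty(h(x)+\sigma)x^{-3/2}dx .
$$

Since $h\le2B$, we have $\Psi(W)\le C\mathcal R$. Together with (19) and (24), this shows that

$$
d(\tau)\le C\mathcal R,\qquad\min\{d(\ell),\Psi(\ell)\}\le C\mathcal R\quad\text{for all }\ell\ge\tau. \tag{25}
$$

If $d\equiv0$, then $\mathcal E=0$. If $d(\tau)\ge\Psi(\tau)$, then $\mathcal E\le2d(\tau)$. In the remaining case, $d$ is positive and nondecreasing on $[\tau,\infty)$, while $\Psi$ decreases to zero. By continuity, $d(\ell)=\Psi(\ell)$ for some $\ell>\tau$, and $\mathcal E\le2d(\ell)$. In every case, (25) gives $\mathcal E\le C\mathcal R$. ∎

## Appendix D: Proof of Proposition 1

We keep the notation of Appendix C. We may assume that $d\not\equiv0$, and hence that $B>0$. For $\ell\in[\tau,W]$, let $x_t$ be as in (17), with $\alpha=\min\{d(\ell),B\sqrt{\tau/\ell}\}$. Take $\xi_t=0$ and

$$
V_t(S)=\mathbb 1\{S\in\mathcal M\}\big(z(S)^\top x_t+B\eta(S)\big),
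$$

where the $\eta(S)$ are independent standard Gaussians that do not change with time. By (15),

$$
[\![V_t]\!]\le\sqrt3B,\qquad[\![V_t-V_s]\!]\le9\alpha\min\{1,|t-s|/\ell\}\le9d(|t-s|).
$$

By Lemma 1 and $d=h$, a small absolute multiple of this environment is admissible. This scaling changes only the constants below.

By Markov's inequality, with probability at least $1/4$ the transcript has no repeat in $\mathcal M$ and satisfies $K'\le4K$. For such a transcript, the terms $B\eta(S)$ act as independent noise of variance $B^2$. Each observed functional of $\theta$ has squared norm at most $2\nu$. Using (16) and $\nu B^2/K\ge\alpha^2/4$, we get

$$
\operatorname{tr}\operatorname{Cov}(\theta\mid\text{data})\ge\left(\frac1{\alpha^2}+\frac{8K}{\nu B^2}\right)^{-1}\ge\frac{\alpha^2}{33}.
$$

Now $\Phi_t=\bar wx_t+B\zeta$, where $\zeta$ satisfies (20). Hence, $\mathcal R\ge c\alpha-CB\sqrt{\tau/T}$, and (23) gives $\alpha\le C\mathcal R$. For $\ell>W$, (23) gives $B\sqrt{\tau/\ell}\le C\mathcal R$ directly. Thus, (25) holds with $B\sqrt{\tau/\ell}$ in place of $\Psi(\ell)$, and the argument following (25) completes the proof. ∎
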